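\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\prox}{\operatorname{prox}}

\title{No Momentum Sequence in $[0,1]$ Accelerates Forward-Backward Splitting Beyond Step-Size $4/(3L)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inertial Forward-Backward Splitting (I-FBS) minimizes the sum of a convex function with $L$-Lipschitz gradient and a convex function with a simple proximal operator. The analysis of Johnstone and Moulin leaves the momentum parameters almost free in $[0,1]$ but limits the step-size to $1/L$, although the method without momentum tolerates any step-size below $2/L$. We determine how much of this range is compatible with worst-case acceleration.

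For a step-size $(4/3+\delta)/L$ with $0<\delta\le2/3$ and a horizon $N$, we construct one $\ell_1$-regularized least squares problem, of dimension polynomial in $N$, on which \emph{every} momentum sequence in $[0,1]$ leaves an objective gap of order at least $\frac{\delta}{\log(2/\delta)}LR^2/N$ throughout the first $N$ iterations. Here $R$ is the initial distance to the solution. Since the problem is fixed first, the bound covers adaptive and randomized rules, and even momentum tuned with full knowledge of the problem. For fixed $\delta<2/3$ it matches the rate obtained with no momentum. The same bound holds for smooth convex minimization, but not for quadratics. Conversely, for small $\delta\ge0$ a suitable momentum sequence achieves $O(LR^2(N^{-2}+\delta/N))$ on every solvable problem in the class. Thus the threshold $4/3$ is exact.
\end{abstract}

\section{Introduction}

The subject of this paper is the composite problem
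\begin{equation}\label{prob}
\underset{x\in\mathcal H}{\text{minimize}}\ F(x)=f(x)+g(x)
\end{equation}
on a real Hilbert space $\mathcal H$. The function $f$ is convex with an $L$-Lipschitz gradient, and $g$ is proper, closed and convex. Our main example belongs to the special case of sparse least squares, or LASSO:
\[
(\text{Problem }\ell_1\text{-LS})\qquad
\underset{x\in\mathbb R^d}{\text{minimize}}\ \tfrac12\|b-Ax\|^2+\rho\|x\|_1 ,
\]
where $\rho>0$ and $L$ is the largest eigenvalue of $A^TA$.

\subsection{Background}

Inertial Forward-Backward Splitting is the iteration
\[
\text{(I-FBS)}:\ \forall k\ge1,\quad
\left|
\begin{array}{l}
y^{k+1}=x^k+\alpha_k(x^k-x^{k-1}),\\[2pt]
x^{k+1}=\prox_{\lambda_kg}\big(y^{k+1}-\lambda_k\nabla f(y^{k+1})\big),
\end{array}
\right.
\]
with momentum parameters $\alpha_k$ and step-sizes $\lambda_k$. Taking $\alpha_k=0$ gives forward-backward splitting (FBS), whose objective gap is $O(1/k)$ for every constant step-size in $(0,2/L)$ \cite{DY}. FISTA \cite{BT} extends a method of Nesterov \cite{Nes}. It lets $\alpha_k$ tend to $1$ and attains $O(1/k^2)$ with step-size $1/L$.

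Johnstone and Moulin \cite{JM1,JM2} treat the momentum as a free sequence in $[0,1]$. They prove weak convergence whenever it stays away from $1$, and they use this freedom to design adaptive choices for $\ell_1$-regularized problems. Their theorem requires $\lambda_k\le1/L$. They point out that Lorenz and Pock \cite{LP} reach step-sizes near $2/L$, but only with momentum near $0$. This leaves a natural question. If the momentum may be any sequence in $[0,1]$, adapted to the problem at hand, how large can the step-size be before acceleration is lost?

For constant parameters, I-FBS is stable on strongly convex quadratics exactly when $\lambda L(1+2\alpha)<2(1+\alpha)$; see for instance \cite[Lemma 2.1]{PT}. Above $\lambda=4/(3L)$ the momentum therefore cannot remain close to $1$. This does not answer the question, because a varying sequence can be unstable for a while and then damp the oscillation it has produced. On quadratics that strategy attains $O(1/N^2)$ after $N$ iterations for every step-size in $[1/L,2/L)$ (Proposition \ref{prop:quad}).

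\subsection{Contributions of this Paper}

Our main result, Theorem \ref{thm:lower}, shows that an $\ell_1$ term defeats every such strategy. For $\lambda=(4/3+\delta)/L$ with $0<\delta\le2/3$, and for each $N$, we give an instance of Problem $\ell_1$-LS and a starting point $x^0=x^1$ such that
\[
\min_{\alpha_1,\dots,\alpha_N\in[0,1]}\ \min_{1\le k\le N+1}F(x^k)-F^*
\ \ge\ \frac{c\,\delta}{\log(2/\delta)}\,\frac{L\|x^1-x^*\|^2}{N},
\]
with an absolute constant $c>0$. The minimum over the momentum is taken after the instance is fixed. The bound therefore applies to adaptive resetting of the momentum to zero \cite{OC}, to switching to a locally optimal value \cite{JM1}, and to any search for $\alpha_k$ in $[0,1]$. We also give an instance with $g=0$, for which the step-sizes may in addition vary freely in $[\lambda,2/L]$.

Theorem \ref{thm:upper} shows that little room remains. For small $\delta\ge0$, one momentum sequence gives the rate $O(N^{-2}+\delta/N)$ on every solvable instance of Problem \eqref{prob}. Hence the constant $4/3$ cannot be lowered, and for $N\ge1/\delta$ the dependence on $\delta$ is correct up to the factor $\log(2/\delta)$.

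Section \ref{sec:prelim} fixes notation and Section \ref{sec:known} compares our results with earlier ones. The lower bound is proved in Section \ref{sec:lower} and the upper bound in Section \ref{sec:upper}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and Definitions}

We write $[s]_+=\max\{s,0\}$ and $\prox_g(y)=\arg\min_x\{g(x)+\frac12\|x-y\|^2\}$. I-FBS always starts from rest, meaning $x^0=x^1$. \emph{Step $k$} is the computation of $y^{k+1}$ and $x^{k+1}$. We put $\Delta_k=x^k-x^{k-1}$ and
\[
\pi(i,\ell)\triangleq\alpha_{i+1}\alpha_{i+2}\cdots\alpha_{i+\ell},\qquad \pi(i,0)\triangleq1 .
\]
Without subscripts, $c$ and $C$ denote positive absolute constants that may change from line to line.

\medskip\noindent
{\bf Assumption 1.} The function $f:\mathcal H\to\mathbb R$ is convex with $L$-Lipschitz gradient, $g$ is proper, closed and convex, and $F$ attains its minimum $F^*$ at a point $x^*$.
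\medskip

Multiplying $f$ and $g$ by $\lambda$ and dividing all step-sizes by $\lambda$ changes neither the iterates nor $(F(x^k)-F^*)/L$. In Sections \ref{sec:lower} and \ref{sec:upper} we use this to normalize $\lambda=1$.

\subsection{Cocoercivity and Convexity}

We use three standard consequences of Assumption 1 \cite{BC,Nes}. For all $x,y\in\mathcal H$,
\begin{equation}\label{eq:smooth}
\frac1{2L}\|\nabla f(x)-\nabla f(y)\|^2\le f(x)-f(y)-\langle\nabla f(y),x-y\rangle\le\frac L2\|x-y\|^2 .
\end{equation}
For $0<\lambda<2/L$, the map $x\mapsto x^+=\prox_{\lambda g}(x-\lambda\nabla f(x))$ is nonexpansive and fixes $x^*$. Finally,
\begin{equation}\label{eq:descent}
F(x^+)\le F(x)-\Big(\frac1\lambda-\frac L2\Big)\|x^+-x\|^2 .
\end{equation}

\section{I-FBS with Large Step-Sizes}\label{sec:known}

\subsection{Known Convergence Results}

Corollary 1 of \cite{JM2}, the revised form of the global theorem of \cite{JM1}, gives weak convergence for $0\le\alpha_k\le\overline\alpha<1$ and nondecreasing $\lambda_k\le1/L$. The conditions of Lorenz and Pock \cite{LP} and of Liang, Fadili and Peyr\'e \cite[Theorem 2.3]{LFP} admit larger step-sizes with smaller momentum, and give no accelerated rate. The ``greedy FISTA'' heuristic of Liang, Luo and Sch\"onlieb \cite{LLS} combines momentum $1$, restarts, and a safeguarded step-size above $1/L$.

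The number $4/3$ is familiar from the study of constant parameters with $g=0$. The best tuning of Nesterov's method on $\mu$-strongly convex quadratics uses the step-size $4/(3L+\mu)$ \cite{LRP}. Pasechnyuk-Vilensky and Tak\'a\v c \cite{PT} show that $4/(3L)$ is also asymptotically best over all smooth strongly convex functions.

\subsection{Known Lower Bounds}

The oracle lower bound for first-order methods has order $1/N^2$ \cite{Nes} and does not involve the step-size. Goujaud, Taylor and Dieuleveut \cite{GTD} rule out acceleration of the heavy-ball method with constant parameters.

The work closest to ours is that of Ma and Zhang \cite{MZ}. For each predetermined heavy-ball schedule with nonnegative step-sizes and momentum in $[0,1)$, they construct a smooth convex function with last-iterate error $\Omega(N^{-(1+\sqrt5)/2}/\log N)$. They use a chain of one-sided Huber functions, a device developed for gradient descent by Jung, Cho and Yun \cite{JCY}. We borrow these links and the idea of setting thresholds so that earlier iterates are undisturbed. The function in \cite{MZ} depends on the schedule, and adaptive schedules are excluded. Our chains draw their gain from an unstable oscillation, and the gain is large enough to merge the chains for all schedules into one problem. We know of no earlier lower bound of order $1/N$ for I-FBS with arbitrary momentum in $[0,1]$.

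Such a bound cannot come from a quadratic, as the following observation shows.

\begin{proposition}\label{prop:quad}
Fix $\lambda L\in[1,2)$. For each $N$ there are $\alpha_1,\dots,\alpha_N\in[0,1]$ such that I-FBS with step-size $\lambda$ and $g=0$ satisfies $f(x^{N+1})-f(x^*)=O(L\|x^1-x^*\|^2/N^2)$ for every convex quadratic $f$ on $\mathbb R^d$ satisfying Assumption 1. The implied constant depends only on $\lambda L$.
\end{proposition}

\begin{proof}
Let $m=\max\{\lambda L-1,1/2\}$ and choose $\theta\in(0,1)$ with $3^\theta m^{1-\theta}<1$. Use the FISTA momentum for $M=\lfloor\theta N\rfloor$ steps and zero momentum afterwards. The iteration decouples along the eigenvectors of the Hessian. The eigenvalues at most $1/\lambda$ contribute at most $2\|x^1-x^*\|^2/(\lambda(M+1)^2)$ after $M$ steps \cite[Theorem 4.4]{BT}, and later steps do not increase this. Every other component of $x^1-x^*$ is multiplied by a factor of modulus at most $3^Mm^{N-M}$, which is exponentially small in $N$.
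\end{proof}

\section{A Lower Bound for All Momentum Sequences}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $L>0$, $0<\delta\le2/3$, $\lambda=(4/3+\delta)/L$ and $N\ge1$. Consider either of the following settings.
\begin{enumerate}[(i)]
\item Problem $\ell_1$-LS, where $A^TA$ has largest eigenvalue $L$, with $\lambda_k=\lambda$ for all $k$.
\item Problem \eqref{prob} under Assumption 1 with $g=0$, with arbitrary $\lambda_k\in[\lambda,2/L]$.
\end{enumerate}
There are an instance of dimension at most $(2N)^C$, a minimizer $x^*$ and a point $x^0=x^1\ne x^*$, depending only on $L$, $\delta$ and $N$, such that for all $\alpha_1,\dots,\alpha_N\in[0,1]$ the iterates of I-FBS satisfy
\begin{equation}\label{eq:main}
\min_{1\le k\le N+1}F(x^k)-F^*\ \ge\ \frac{c\,\delta}{\log(2/\delta)}\,\frac{L\|x^1-x^*\|^2}{N}.
\end{equation}
\end{theorem}

The idea is as follows. To outrun FBS on a linear slope, the momentum must be close to $1$ on many long windows. During such a window, an oscillation in a direction of high curvature grows exponentially in the length of the window. We convert the oscillation into a displacement in a flat direction, where low momentum cannot damp it, and use the displacement to excite a new oscillation in a later window. The losses are only polynomial in the waiting time, so the amplitude grows from window to window. Polynomially many chains of this kind cover all momentum sequences.

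We normalize $\lambda=1$, so that $L=4/3+\delta$ and $\lambda_k\in[1,2]$. Rounding $N$ up, we assume that it is a power of two. Let
\[
\nu\triangleq\tfrac43+\tfrac34\delta,\qquad J\triangleq\text{the least power of two with }J\ge24/\delta .
\]
Note that $J\ge64$. Let $\ell_0\ge J$ be the least power of two such that
\begin{equation}\label{eq:l0}
(1+\delta)^{\ell/2}\ge\ell^{120}\qquad\text{for all }\ell\ge\ell_0 .
\end{equation}
Since $\log(1+\delta)\ge\delta/2$, we have $\ell_0\le C\delta^{-1}\log(2/\delta)$. We have not tried to optimize the exponents.

\subsection{Networks and Their Realization}

A \emph{network} on $\mathbb R^d$ consists of a division of the coordinates into \emph{slow} and \emph{fast} ones and a finite set of \emph{links} $(a_e,c_e,w_e)$. Here $a_e\in\{0,\pm1\}^d$ has at most two nonzero entries, $c_e\ge0$ is the \emph{threshold}, and $w_e>0$ is the \emph{strength}. Each coordinate may appear in at most three links, so $\sum_ea_ea_e^T\preceq6I$. Let $\Pi$ be the projection onto the fast coordinates, and define
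\[
H_w(s)\triangleq\max_{0\le\phi\le w}\Big(\phi s-\frac J2\phi^2\Big),\qquad
\Phi(x)\triangleq\sum_eH_{w_e}(\langle a_e,x\rangle-c_e).
\]
The function $H_w$ is convex and nonnegative, with $H_w'(s)=\min\{[s]_+/J,w\}$. It vanishes for $s\le0$, and
\begin{equation}\label{eq:huber}
H_w(s)\ge ws/2\qquad\text{for }s\ge Jw .
\end{equation}

Fix $\kappa\in\{1,1-\nu\}$, so that $1/3\le|\kappa|\le1$. Let $\hat y$ denote $y$ with its fast coordinates multiplied by $\kappa$. The \emph{network recursion} is $y^{k+1}=x^k+\alpha_k\Delta_k$ together with
\begin{equation}\label{eq:net}
x^{k+1}=y^{k+1}-\lambda_k\Big(\nu\Pi y^{k+1}+\sum_eH_{w_e}'(s_e^k)\,a_e\Big),\qquad
s_e^k\triangleq\langle a_e,\hat y^{k+1}\rangle-c_e .
\end{equation}
We call $s^k_e$ the \emph{excess} of link $e$ at step $k$, and $-H'_{w_e}(s_e^k)a_e$ the \emph{force} it exerts. The link is \emph{idle} if its excess is at most $0$, and \emph{saturated} if its excess is at least $Jw_e$.

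\begin{lemma}\label{lem:real}
Fix a network and a starting point $x^0=x^1$.
\begin{enumerate}[(a)]
\item The function $f(x)=\frac\nu2\|\Pi x\|^2+\Phi(x)$ is convex, has $L$-Lipschitz gradient, and attains its minimum $0$ at the origin. With $g=0$, I-FBS is \eqref{eq:net} with $\kappa=1$.
\item Suppose $w_e=M_ew_*$ with positive integers $M_e$, and let $\varepsilon>0$. There is an instance of Problem $\ell_1$-LS of dimension $d+1+\sum_eM_e^2$, with largest eigenvalue of $A^TA$ equal to $L$, and a starting point at distance $\|x^1\|$ from its minimizer, with the following property. For all $\alpha_1,\dots,\alpha_N\in[0,1]$ and $k\le N+1$, the $k$th iterate of I-FBS with unit step-size has objective gap at least $\Phi(x^k)-\varepsilon$, where $x^k$ follows \eqref{eq:net} with $\kappa=1-\nu$ and $\lambda_k=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Statement (a) holds because $\nu+6/J\le\nu+\delta/4=L$.

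For (b), let $m=\sum_eM_e^2$. Form $B\in\mathbb R^{m\times d}$ and $\gamma\in\mathbb R^m$ by listing, for each link, $M_e^2$ copies of the row $a_e^T/(M_e\sqrt J)$ and of the entry $c_e/(M_e\sqrt J)$. Then $B^TB=J^{-1}\sum_ea_ea_e^T\prec I$. We apply the classical dilation of a contraction. With $B'=(I-BB^T)^{1/2}$, the matrix $[\,B\ \ B'\ \ 0\,]\in\mathbb R^{m\times(d+m+1)}$ has orthonormal rows. Complete it to an orthogonal matrix $U$, and extend $\gamma$ to $\overline\gamma$ by $d+1$ large positive entries. For $\mathbf x=(x,x',x'')\in\mathbb R^d\times\mathbb R^m\times\mathbb R$ and $\mu\in[0,1]$, set
\begin{align*}
\tilde f(\mathbf x)&=\frac\nu2\|\Pi x\|^2+\frac\mu2\|x-\Pi x\|^2+\frac12\|x'\|^2+\frac L2(x'')^2,\\
\tilde g(\mathbf x)&=\sqrt J\,w_*\sum_i\big[(U\mathbf x-\overline\gamma)_i\big]_+ .
\end{align*}
Both functions are nonnegative and vanish at the origin. Start I-FBS at $(x^1,0,0)$. Since $U$ is orthogonal, with rows $U_i$,
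\[
\prox_{\tilde g}(\mathbf x)=\mathbf x-\sum_i\min\big\{[(U\mathbf x-\overline\gamma)_i]_+,\sqrt Jw_*\big\}\,U_i^T .
\]
The points arising in the first $N$ steps are thus bounded uniformly in the momentum, in $\mu$ and in $\overline\gamma$. Choose the last $d+1$ entries of $\overline\gamma$ so large that their terms in this sum always vanish.

If $\mu=0$, the gradient step maps $(y,y',0)$ to $(\hat y,0,0)$ with $\kappa=1-\nu$. The rows belonging to link $e$ then subtract
\[
M_e^2\min\Big\{\frac{[s_e^k]_+}{M_e\sqrt J},\sqrt Jw_*\Big\}\frac{a_e}{M_e\sqrt J}=H'_{w_e}(s^k_e)\,a_e
\]
from the first block. So the first block follows \eqref{eq:net}. Moreover, for every $\mu$ and every $\phi\in[0,\sqrt Jw_*]^m$, the bound $\|B'\|\le1$ gives
\[
(\tilde f+\tilde g)(\mathbf x)\ge\tfrac12\|x'\|^2+\langle\phi,Bx+B'x'-\gamma\rangle\ge\langle\phi,Bx-\gamma\rangle-\tfrac12\|\phi\|^2 .
\]
The maximum of the right side over $\phi$ is $\Phi(x)$.

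The iterates are continuous in $(\mu,\alpha_1,\dots,\alpha_N)$, which ranges over a compact set. The claimed inequality therefore holds for some $\mu>0$ and all momentum sequences at once. Fix this $\mu$.

In the variable $z=U\mathbf x-\overline\gamma$ we have $\tilde g=\rho\|z\|_1+\rho\sum_iz_i$ with $\rho=\sqrt Jw_*/2$. An isometric change of variables commutes with I-FBS, and moving a linear term from $g$ to $f$ leaves the iterates unchanged. The smooth part is now a positive definite quadratic with largest eigenvalue $L$, so it equals $\frac12\|b-Az\|^2$ up to a constant.
\end{proof}

Everything below holds for both values of $\kappa$. We write $z(x)$ for the coordinate $z$ of a point $x$. If $z$ is slow and $\phi_k$ is the net force on it at step $k$, then $z(\Delta_{k+1})=\alpha_kz(\Delta_k)+\lambda_k\phi_k$. Hence
\begin{equation}\label{eq:slow}
z(x^{k+1})=z(x^1)+\sum_{i=1}^k\lambda_i\phi_i\sum_{l=0}^{k-i}\pi(i,l),
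\end{equation}
and $z(y^{k+1})$ is the same expression without the term $i=k$. We record three consequences.
\begin{enumerate}[(S1)]
\item Every force in these sums has coefficient at least $1$.
\item Forces of magnitude at most $w$ that act only during steps $k-T+1,\dots,k$ contribute at most $2T^2w$ in absolute value.
\item If $\phi_1,\dots,\phi_k\ge0$, then $z(y^{k+2})\ge z(y^{k+1})+\phi_k$.
\end{enumerate}

\subsection{Amplification Along a Chain}

For $\ell_0\le\ell\le N$, let $n=n(\ell)$ be the least positive integer with $\ell^{5n}\ge N$. A \emph{type} is a list $(\ell;T_1,\dots,T_{n+1};j_1,\dots,j_n)$ of integers in which the $T_t\ge4$ are powers of two and
\begin{equation}\label{eq:type}
T_1T_2\cdots T_{n+1}\le N^3,\qquad 0\le j_t\le4T_t^2 .
\end{equation}
The \emph{chain} of this type is a network with slow coordinates $p_0,\dots,p_n$ and $q_1,\dots,q_{n+1}$ and fast coordinates $\xi_1,\dots,\xi_n$. In stage $t$, the coordinate $q_t$ acts as a clock, $\xi_t$ amplifies, and $p_t$ stores the result. Put
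\begin{equation}\label{eq:strengths}
w_0=N^{-10},\qquad u_t=\frac{w_{t-1}}{JT_t^2},\qquad v_t=\frac{u_t}{8J},\qquad w_t=\frac{\ell^{115}}{T_t^4}\,w_{t-1}.
\end{equation}
The links are as follows.
\[
\begin{array}{l|c|c|c|l}
\text{link}&\langle a_e,x\rangle&\text{threshold}&\text{strength}&\text{stages}\\ \hline
\text{drive}&p_{t-1}-q_t&0&u_t&1\le t\le n+1\\
\text{switch}&q_t-\xi_t&j_tu_t/2&v_t&1\le t\le n\\
\text{two outputs}&\pm\xi_t-p_t&v_t+w_t&w_t&1\le t\le n
\end{array}
\]
The chain starts with $p_0=w_0$ and all other coordinates equal to zero.

Call an index $i$ \emph{$\ell$-resonant} if $\pi(i,\ell)\ge(1+\delta)^{-\ell/2}$.

\begin{lemma}\label{lem:chain}
Fix $\alpha_k\in[0,1]$ and $\lambda_k\in[1,2]$ for $k\le N$. Let $\ell_0\le\ell\le N$ and $n=n(\ell)$. Suppose $i_1,\dots,i_n$ are $\ell$-resonant, with $i_1\ge2$, $i_t-i_{t-1}\ge\ell+2$ and $i_n+\ell\le N$. Define the intervals of steps
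\[
I_1=[1,i_1+\ell],\qquad I_t=[i_{t-1},i_t+\ell]\quad(2\le t\le n),\qquad I_{n+1}=[i_n,N].
\]
Let $T_t\ge|I_t|$ be powers of two with product at most $N^3$. Then there are $j_1,\dots,j_n$ as in \eqref{eq:type} for which the chain satisfies $\Phi(x^{k+1})\ge1$ whenever $i_n+\ell\le k\le N$.
\end{lemma}

\begin{proof}
Note that $T_t\ge\ell+1$ for every $t$. We first choose the thresholds. We then prove, by induction on $t=1,\dots,n$, the statement
\begin{equation}\label{eq:claim}
\text{an output link of stage $t$ is saturated at some step in $[i_t,i_t+\ell]$.}
\end{equation}

\subsubsection*{Choice of the thresholds}
We arrange that the switch of stage $t$ is idle before step $i_t$. As long as it is idle, the coordinates $\xi_t,p_t,q_{t+1},\dots$ stay at zero and their links are idle, because thresholds are nonnegative.

Suppose $j_1,\dots,j_{t-1}$ have been chosen, and run the chain with the switch of stage $t$ and everything after it removed. The coordinate $q_t$ receives only forces in $[0,u_t]$, and none before $I_t$. By (S2) and (S3), $q_t(y^{k+1})$ is nondecreasing in $k$, and $0\le q_t(y^{i_t})\le2T_t^2u_t$. Let $j_t=\lceil2q_t(y^{i_t})/u_t\rceil\le4T_t^2$.

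Now restore the removed part, with any later thresholds. By induction on $k$, the switch is idle at every step $k<i_t$, and these steps are unchanged. In the complete chain we therefore have
\begin{equation}\label{eq:threshold}
q_t(y^{i_t})\ge j_tu_t/2-u_t/2 .
\end{equation}

\subsubsection*{The drive link}
Let $1\le t\le n+1$, and if $t\ge2$ assume \eqref{eq:claim} for stage $t-1$. Let $k\in I_t$, with $k>i_{t-1}+\ell$ if $t\ge2$. The output links of stage $t-1$ exert nonnegative forces on $p_{t-1}$, one of which equals $w_{t-1}$. By (S1) they contribute at least $w_{t-1}$. For $t=1$ the initial value $w_0$ plays this role. By (S2), the drive link lowers $p_{t-1}$ and raises $q_t$ by at most $2T_t^2u_t$ each. The switch can only lower $q_t$. Thus
\begin{equation}\label{eq:drive}
p_{t-1}(y^{k+1})-q_t(y^{k+1})\ge w_{t-1}-4T_t^2u_t=(J-4)T_t^2u_t\ge Ju_t ,
\end{equation}
and the drive link is saturated. The same estimate holds at $x^{k+1}$, where $k=i_{t-1}+\ell$ is also allowed.

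\subsubsection*{Growth of the fast coordinate}
Now let $t\le n$, and drop the subscript $t$ from $i,j,T,u,v,w,p,q,\xi$. By \eqref{eq:drive}, the drive link is saturated at steps $i-1,\dots,i+\ell$. The net force on $q$ is therefore $u$ at step $i-1$ and at least $u-v>0$ at steps $i,\dots,i+\ell$. It was nonnegative earlier. So (S3) and \eqref{eq:threshold} give
\begin{equation}\label{eq:clock}
q(y^{k+1})-ju/2\ge u/2=4Jv\qquad(i\le k\le i+\ell).
\end{equation}
No force acts on $p$ before step $i$. Hence (S2) gives, for the same $k$,
\begin{equation}\label{eq:store}
-w\le-2T_{t+1}^2u_{t+1}\le p(y^{k+1})\le4T^2w .
\end{equation}

Put $\eta_k=\xi(x^k)-v/\nu$ and $Y_k=\xi(y^{k+1})-v/\nu$. Then $\eta_{i-1}=\eta_i=-v/\nu$, and
\[
Y_k=(1+\alpha_k)\eta_k-\alpha_k\eta_{k-1},\qquad
\eta_{k+1}=(1-\lambda_k\nu)Y_k+\lambda_k\psi_k,
\]
where $v+\psi_k$ is the total force of the three links on $\xi$.

We claim that $|\psi_k|\le3|Y_k|/J$ for $i\le k\le i+\ell$. If $|\xi(y^{k+1})|\le3Jv$, the switch is saturated by \eqref{eq:clock} and exerts exactly $v$. Otherwise $|Y_k|\ge Jv$, and its force differs from $v$ by at most $v\le|Y_k|/J$. By \eqref{eq:store}, each output link has excess at most $(|Y_k|+v)+w-(v+w)=|Y_k|$, so its force on $\xi$ has magnitude at most $|Y_k|/J$. This proves the claim. Since $3/J\le\delta/8$, it follows that
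\begin{equation}\label{eq:mult}
\eta_{k+1}=-m_kY_k\quad\text{with}\quad\tfrac13+\tfrac\delta2\le m_k\le3\qquad(i\le k\le i+\ell).
\end{equation}

By induction, $\eta_i,\eta_{i+1},\dots,\eta_{i+\ell+1}$ alternate in sign, and $|Y_k|=(1+\alpha_k)|\eta_k|+\alpha_k|\eta_{k-1}|$ for $i<k\le i+\ell$. Let $Z_k=|\eta_k|+\frac13|\eta_{k-1}|$. For these $k$, using $\alpha_k\le1$,
\[
Z_{k+1}=\Big(m_k(1+\alpha_k)+\frac13\Big)|\eta_k|+m_k\alpha_k|\eta_{k-1}|\ \ge\ (1+\delta)\,\alpha_kZ_k .
\]
This is where the threshold $4/3$ enters. We have $Z_{i+1}\ge2v/(3\nu)\ge v/3$. Resonance and \eqref{eq:l0} now yield
\[
Z_{i+\ell+1}\ge(1+\delta)^\ell\pi(i,\ell)\,\frac v3\ge\frac{\ell^{120}v}3 .
\]

\subsubsection*{The output links}
By \eqref{eq:mult}, $Z_{i+\ell+1}\le4\max\{|Y_{i+\ell-1}|,|Y_{i+\ell}|\}$. So $|Y_k|\ge\ell^{120}v/12$ at one of these two steps. At that step, $|\kappa|\ge1/3$ and \eqref{eq:store} show that one output link has excess at least
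\[
\frac{|Y_k|-v}3-4T^2w-(v+w)\ge\Big(\frac{\ell^{120}}{36}-2\Big)v-(4T^2+1)w .
\]
This is at least $Jw$, because \eqref{eq:strengths} and $\ell\ge J\ge64$ give
\[
(4T^2+1+J)w\le JT^2w=8J^3\ell^{115}v\le8\ell^{118}v\le\Big(\frac{\ell^{120}}{36}-2\Big)v .
\]
This proves \eqref{eq:claim} for stage $t$ and completes the induction.

Finally, apply \eqref{eq:drive} with $t=n+1$ at $x^{k+1}$, for $i_n+\ell\le k\le N$. By \eqref{eq:huber}, $\Phi(x^{k+1})\ge Ju_{n+1}^2/2$. Since $\ell^{5n}\ge N$ and $J\le N$,
\[
u_{n+1}\ge\frac{N^{-10}\,\ell^{115n}}{J\,(T_1\cdots T_{n+1})^4}\ge\frac{N^{-10}N^{23}}{N\cdot N^{12}}=1 . \qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\subsubsection*{The instance}
Take the disjoint union of one chain of every type and one further slow coordinate $z$. There are no chains if $\ell_0>N$. The coordinate $z$ starts at $1$ and has a single link, with linear form $z$, threshold $0$ and strength $\overline w=1/(8N\ell_0)$. This network depends only on $\delta$ and $N$. For any given parameter sequences, its components evolve independently.

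There are at most $T_t^4$ choices of $j_t$. For fixed $\ell$, the number of types is therefore at most
\[
\sum_{(T_t)}\prod_tT_t^4\le N^{18}\sum_{(T_t)}\prod_tT_t^{-2}\le N^{18}\Big(\sum_{T\ge4}T^{-2}\Big)^{n+1}\le N^{18}.
\]
So there are at most $N^{19}$ chains, and $1\le\|x^1\|^2\le1+N^{19}w_0^2\le2$.

If there is at least one chain, then $J\le\ell_0\le N$. Every strength is then an integer divided by a power of two not exceeding $8N^{24}$, and every strength is at most $N^{138}$, since $\ell^{5n}\le N^6$. Lemma \ref{lem:real}(b) applies with $w_*=1/(8N^{24})$. If there are no chains, it applies with $w_*=\overline w$. In either case both realizations have dimension at most $(2N)^C$.

We will show that for all parameter sequences and all $0\le K\le N$,
\begin{equation}\label{eq:goal}
\Phi(x^{K+1})\ge\frac1{32N\ell_0}.
\end{equation}
Then \eqref{eq:main} follows from Lemma \ref{lem:real} with $\varepsilon=1/(64N\ell_0)$, because $L\|x^1\|^2\le4$ and $\ell_0\le C\delta^{-1}\log(2/\delta)$. Let $r_\ell$ be the number of $\ell$-resonant indices in $[2,K-\ell]$.

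\subsubsection*{Few resonant indices}
Suppose $r_\ell\le N/\ell^2$ for every $\ell\ge\ell_0$, and consider
\[
S=\sum_{i=1}^K\sum_{\ell=0}^{K-i}\pi(i,\ell).
\]
The terms with $i=1$ contribute at most $N$, and those with $\ell<\ell_0$ at most $N\ell_0$. Of the remaining terms, the resonant ones contribute at most $\sum_{\ell\ge\ell_0}N/\ell^2\le N$. By \eqref{eq:l0}, the others contribute at most $N\sum_{\ell\ge\ell_0}\ell^{-120}\le N$. Hence $S\le2N\ell_0$, and \eqref{eq:slow} gives
\[
z(x^{K+1})\ge1-2\overline wS\ge\tfrac12\ge J\overline w .
\]
By \eqref{eq:huber}, $\Phi(x^{K+1})\ge\overline w/4$, which is \eqref{eq:goal}.

\subsubsection*{Many resonant indices}
Suppose instead that $r_\ell>N/\ell^2$ for some $\ell\ge\ell_0$. Then $\ell\le N$. A greedy selection gives $M\ge r_\ell/(\ell+2)>N/(2\ell^3)$ resonant indices in $[2,K-\ell]$ at mutual distance at least $\ell+2$. Let $n=n(\ell)$ and $T_1=T_{n+1}=N$. If $n=1$, let $i_1$ be any of these indices.

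If $n\ge2$, then $N>\ell^{5(n-1)}\ge2n\ell^3$, so $M\ge n$. We can form $\lfloor M/n\rfloor\ge M/(2n)$ disjoint groups of $n$ consecutive selected indices. One group $i_1<\dots<i_n$ satisfies
\[
i_n-i_1\le2nN/M\le4n\ell^3\le8(n-1)\ell^3 .
\]
For $2\le t\le n$, let $T_t$ be the power of two in $[2(i_t-i_{t-1}),4(i_t-i_{t-1}))$. Then $T_t\ge|I_t|$, and the inequality of arithmetic and geometric means gives
\[
T_2\cdots T_n\le(32\ell^3)^{n-1}\le\ell^{5(n-1)}<N .
\]

In both cases the hypotheses of Lemma \ref{lem:chain} hold, and $i_n+\ell\le K$. The chain supplied by that lemma is a component of our network. Thus $\Phi(x^{K+1})\ge1$, and \eqref{eq:goal} follows. \qed

\subsection{Scope of the Lower Bound}

In infinite dimensions, one problem serves for all horizons at the cost of a logarithmic factor.

\begin{corollary}
Let $4/(3L)<\lambda\le2/L$. There are a convex function $f$ on a separable Hilbert space, with $L$-Lipschitz gradient and minimum value $0$, a starting point, and a constant $c_1>0$ with the following property. For all sequences $\alpha_k\in[0,1]$ and $\lambda_k\in[\lambda,2/L]$, I-FBS with $g=0$ satisfies
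\[
f(x^{k+1})\ge\frac{c_1}{k\log^2(k+1)}\qquad\text{for every }k\ge1 .
\]
\end{corollary}

\begin{proof}
For $j\ge1$, let $f_j$ and $x_j^1$ be the smooth instance and starting point constructed for $N=2^j$. Recall that $0\le f_j\le\frac L2\|\cdot\|^2$ and $\|x^1_j\|^2\le2$. On the Hilbert sum of their domains, take $f(x)=\sum_jj^{-2}f_j(jx_j)$ and start at $(x_j^1/j)_j$. The $j$th block of each iterate is $1/j$ times the corresponding iterate for $f_j$. Apply \eqref{eq:goal} with the least $j\ge1$ such that $2^j\ge k$.
\end{proof}

The upper limit on the momentum cannot simply be dropped from Theorem \ref{thm:lower}(ii). Altschuler and Parrilo \cite{AP} show that gradient descent with their ``silver'' step-sizes $h_k/L$ has error $O(N^{-\log_2(1+\sqrt2)})$ on smooth convex functions when $N=2^j-1$. Their schedule has $h_k=\sqrt2$ for odd $k$ and $h_k\ge2$ for even $k$. Run I-FBS with $g=0$ and $\lambda=\sqrt2/L>4/(3L)$, and for even $k$ set $\alpha_k=0$ and $\alpha_{k+1}=h_k/\sqrt2-1$. Then $y^2,\dots,y^{N+1},x^{N+1}$ are exactly the silver iterates. Unbounded momentum can therefore beat $1/N$.

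\section{A Lyapunov Analysis Near the Threshold}\label{sec:upper}

We now show that Theorem \ref{thm:lower} is nearly sharp. The energy below compares the current gradient with all earlier ones through geometric weights. This is an instance of the multipliers of Zames and Falb \cite{ZF}, which were brought into optimization by Lessard, Recht and Packard \cite{LRP}. The final weighting by $t_k$ follows \cite{BT,CD}.

\begin{theorem}\label{thm:upper}
There is an absolute constant $c_0\in(0,1/2]$ with the following property. Suppose Assumption 1 holds, $0\le\delta\le c_0$ and $0<\lambda\le(4/3+\delta)/L$. Run I-FBS with
\[
\lambda_k=\lambda,\qquad\alpha_k=\frac{t_k-1}{t_{k+1}},\qquad t_k=\min\Big\{1+c_0(k-1),\frac{c_0}\delta\Big\},
\]
where $c_0/0=\infty$. Then $\alpha_k\in[0,1)$, and for every $N\ge1$,
\[
F(x^{N+1})-F^*\le\frac C\lambda\Big(\frac1{N^2}+\frac\delta N\Big)\|x^1-x^*\|^2 .
\]
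\end{theorem}

\begin{proof}
We may take $\lambda=1$, $L=4/3+\delta$, $x^*=0$ and $F^*=0$. Since $t_k$ is nondecreasing and at least $1$, we have $\alpha_k\ge0$ and
\begin{equation}\label{eq:friction}
1-\alpha_k\ge1/t_{k+1}\ge\delta/c_0 .
\end{equation}
We construct a decreasing energy, show that it controls the objective, and then derive the rate.

\subsubsection*{The energy}
For $k\ge2$, let $u_k=\nabla f(y^k)$, $r_k=y^k-x^k$ and $z_k=y^k-u_k/L$. Then $r_k-u_k\in\partial g(x^k)$. By \eqref{eq:smooth},
\[
D_{j,k}\triangleq f(y^j)-f(y^k)-\langle u_k,y^j-y^k\rangle-\frac1{2L}\|u_j-u_k\|^2\ge0 .
\]
With the convention that an index below $2$ is replaced by $2$ in the following sums, define
\[
G_k\triangleq\frac8{15}\sum_{i\ge1}3^{-i}D_{k-i,k},\qquad
\zeta_k\triangleq\frac8{15}\sum_{i\ge1}3^{-i}(z_k-z_{k-i}),\qquad
\omega_k\triangleq5\zeta_k-2\Delta_k-r_k .
\]
In quadratic forms we abbreviate $\langle a,b\rangle$ to $ab$ and $\|a\|^2$ to $a^2$. The energy is $E_k\triangleq W_k+G_k+Q_k$, where
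\begin{align*}
W_k&\triangleq f(y^k)+\langle u_k,x^k-y^k\rangle+g(x^k),\\
40Q_k&\triangleq20\Delta_k^2-16\Delta_kr_k+18r_k^2-12r_k\omega_k+9\omega_k^2\ \ge0 .
\end{align*}

Fix $k$, omit it as a subscript, and mark the index $k+1$ with a prime. Put $\beta=1-\alpha$ and $a=u'-u$. Then
\[
\Delta'=\alpha\Delta-r',\qquad z'-z=\alpha\Delta-r-a/L,\qquad\zeta'=\tfrac13\zeta+\tfrac4{15}(z'-z).
\]
The subgradient inequality for $g$ at $x^{k+1}$ gives
\begin{equation}\label{eq:W}
W'-W\le r'\Delta'-ar-\frac{a^2}{2L}-D_{k,k+1}.
\end{equation}
Summing the identity $D_{j,k+1}=D_{j,k}+D_{k,k+1}+\langle a,z_k-z_j\rangle$ with the geometric weights yields $3G'=G+\frac45D_{k,k+1}+a\zeta$. Hence
\begin{equation}\label{eq:G}
G'-G\le-2G'+D_{k,k+1}+a\zeta .
\end{equation}
Monotonicity of $\partial g$ and cocoercivity of $\nabla f$ give
\begin{equation}\label{eq:mono}
0\le\tfrac25(r'-r-a)\Delta'+\tfrac3{80}\beta\,a(z'-z).
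\end{equation}
Adding \eqref{eq:W}--\eqref{eq:mono} and $Q'-Q$ bounds $E'-E+2G'$ by a quadratic form in $X=(\Delta,r,\omega,a,r')$. Its coefficients are polynomials in $\alpha$ and $1/L$, so replacing $1/L$ by $3/4$ changes it by at most $C\delta\|X\|^2$. Denote the form after this replacement by $-P_\alpha/40$. Collecting terms,
\begin{align*}
-P_\alpha={}&-20(1-\alpha^2)\Delta^2-20r'^2+8a\omega-32ar-15a^2+16(a+r)(\beta\Delta+r')\\
&+18(r'^2-r^2)-12(r'\omega'-r\omega)+9(\omega'^2-\omega^2)+\tfrac32\beta\,a\big(\alpha\Delta-r-\tfrac34a\big),
\end{align*}
where now $\omega'=\frac13\omega+\frac23\beta\Delta+r'-r-a$.

Make the invertible change of variables $h=a+r$, $b=a+2r$, $p=a+r-r'$. Expanding gives
\[
P_\alpha=P_1+(40\alpha\beta+16\beta^2)\Delta^2-4\beta\Delta(2h-p+\omega)+\tfrac32\beta\big(h^2-\tfrac14b^2-\alpha(2h-b)\Delta\big),
\]
with $P_1=b^2-4b\omega+8\omega^2+2p\omega+5p^2$. Since $\alpha+\beta=1$, this equals $\alpha^2P_1+\alpha\beta P_*+\beta^2P_0$, where
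\begin{align*}
P_1&=\tfrac25b^2+\tfrac35\big(b-\tfrac{10}3\omega\big)^2+\big(\tfrac43\omega^2+2p\omega+5p^2\big),\\
P_0&=\tfrac58\big(b-\tfrac{16}5\omega\big)^2+\tfrac32\big(h-\tfrac83\Delta\big)^2+\tfrac{16}3\big(\Delta+\tfrac38(p-\omega)\big)^2+\big(\tfrac{17}{20}\omega^2+\tfrac72p\omega+\tfrac{17}4p^2\big),\\
P_*&=P_0+P_1+24\Delta^2-3h\Delta+\tfrac32b\Delta .
\end{align*}
Both forms in $(p,\omega)$ have negative discriminant. Thus $P_1\ge\frac25b^2$, and $P_0$ is positive definite with $P_0\ge\frac32(h-\frac83\Delta)^2$. Consequently
\[
P_*\ge\tfrac32\big(h-\tfrac{11}3\Delta\big)^2+\tfrac25b^2+\tfrac32b\Delta+\tfrac{29}2\Delta^2 .
\]
The right side is positive unless $h=b=\Delta=0$, and in that case $P_*=P_0+P_1$. So $P_*$ is also positive definite, and $P_\alpha\ge c\beta\|X\|^2$. If $c_0$ is small enough, we conclude that
\begin{equation}\label{eq:decrease}
E_k-E_{k+1}\ge2G_{k+1}+c(1-\alpha_k)\|X_k\|^2
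\end{equation}
at every step with $0\le\alpha_k\le1-\delta/c_0$. The constant $c$ does not depend on $c_0$.

\subsubsection*{The energy controls the objective}
By \eqref{eq:smooth}, $E_k\ge F(x^k)-\|r_k\|^2$. Consider the auxiliary run that agrees with ours up to $x^k$ and then uses zero momentum. Inequality \eqref{eq:decrease} holds along it. Its residuals $r_j$ tend to zero by \eqref{eq:descent}, so its energy decreases to a nonnegative limit. Applying \eqref{eq:decrease} to its first step gives $E_k\ge c(\|\Delta_k\|^2+\|r_k\|^2)$. Therefore
\begin{equation}\label{eq:control}
F(x^k)+\|\Delta_k\|^2\le CE_k\qquad(k\ge2).
\end{equation}

\subsubsection*{The rate}
Let $\sigma_k=\langle x^k,\Delta_k\rangle$, so that $\sigma_k\ge\frac12(\|x^k\|^2-\|x^{k-1}\|^2)$. Convexity of $f$ and $g$ gives $W_{k+1}\le\langle r_{k+1},x^{k+1}\rangle$. Hence
\[
\sigma_{k+1}-\alpha_k\sigma_k=\alpha_k\langle\Delta_{k+1},\Delta_k\rangle-\langle r_{k+1},x^{k+1}\rangle\le-E_{k+1}+G_{k+1}+C\|X_k\|^2 .
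\]
Multiply by $t_{k+1}$ and use \eqref{eq:friction} and \eqref{eq:decrease}. For an absolute constant $C_1$ that does not depend on $c_0$,
\begin{equation}\label{eq:weighted}
t_{k+1}\sigma_{k+1}-t_k\sigma_k+\sigma_k+t_{k+1}E_{k+1}\le C_1t_{k+1}^2(E_k-E_{k+1}).
\end{equation}
By \eqref{eq:control} we may also assume $C_1E_k\ge\frac12\|\Delta_k\|^2$. Then
\[
\mathcal E_k\triangleq C_1t_{k+1}^2E_k+t_k\sigma_k+\tfrac12\|x^{k-1}\|^2\ge\tfrac12\|x^{k-1}+t_k\Delta_k\|^2\ge0 .
\]
Fix $c_0$ so that also $c_0\le1/(6C_1)$. Then $C_1(t_{k+2}^2-t_{k+1}^2)\le t_{k+1}/2$, and \eqref{eq:weighted} gives $\mathcal E_{k+1}+\frac12t_{k+1}E_{k+1}\le\mathcal E_k$. Since $E_k$ is nonincreasing,
\[
E_{N+1}\sum_{k=2}^Nt_{k+1}\le2\mathcal E_2 .
\]
For $N\ge2$ the sum is at least $cN\min\{N,1/\delta\}$.

It remains to bound the initial values. We have $y^2=x^1$, so $\|x^2\|\le\|x^1\|$ and $r_2=-\Delta_2$. Also $G_2=0$, $\zeta_2=0$ and $W_2\le\langle r_2,x^2\rangle$. Thus $E_2$ and $\mathcal E_2$ are at most $C\|x^1\|^2$. The theorem now follows from \eqref{eq:control}, including the case $N=1$.
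\end{proof}

\section{Conclusions}

We have located the step-size at which momentum in $[0,1]$ stops improving the worst-case order of forward-backward splitting. For a fixed step-size $\lambda\le4/(3L)$, a predetermined momentum sequence achieves $O(1/N^2)$. For a fixed $\lambda\in(4/(3L),2/L)$, the best worst-case rate is $\Theta(1/N)$, which FBS already attains. The latter holds on Problem $\ell_1$-LS even if the momentum is optimized separately for each instance. Adaptive choices of the momentum, such as those studied in \cite{JM1}, therefore cannot carry acceleration past $4/(3L)$.

Some questions remain. For small $\delta$ and $N\ge1/\delta$, our two bounds differ by the factor $\log(2/\delta)$. The dimension of the example is a polynomial of high degree, and we do not know what happens in fixed dimension. The lower bound also does not cover methods that reject steps or that mix step-sizes from both sides of $4/(3L)$.

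\end{document}
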